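# Fejér Algorithms with an Adaptive Step: The Threshold for Linear Convergence and Rates without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nurminski's envelope rule multiplies the step of a Fejér process by $q<1$ when the convex hull of the recent directions comes within a tolerance of zero. We study its rate for Fejér operators that contract the distance to the feasible set by a factor less than $q$. For bounded sharp attractants and a positive limiting tolerance below the sharpness modulus, convergence is linear if $q$ exceeds an explicit threshold $q_*$ and at least polynomial if $q<q_*$. For projections, the threshold and the exponent are exact in the worst case. For small positive tolerances the threshold disappears if the sharp attractant comes from a monotone operator, a difference of convex functions, or a Lipschitz function definable in an o-minimal structure. For such tolerances we also prove global linear convergence to a stationary point for every continuous piecewise affine function bounded below on a polyhedron, with no convexity or attractant assumption.

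**Keywords:** Fejér processes, stepsize control, linear convergence, variational inequalities, nonconvex optimization.

## INTRODUCTION

Fejér processes with small directed disturbances were used in [3] to model decomposition methods, and the envelope rule for their steps was introduced in [2]. The main result of Nurminski's paper [1, Theorem 4] asserts that, under this rule, all limit points are stationary, provided that the Fejér operator is Lipschitz and locally strong and the disturbances come from a bounded upper semicontinuous attractant. No rate is proved there. The experiments in [1], on both optimization problems and a variational inequality, showed linear convergence, and its explanation was left open.

Linear rates under sharpness or angle conditions are known for prescribed geometric steps: see [4] for convex functions, [5] for weakly convex ones, and [6] for a wider class. Such steps are summable, so the first step and the ratio must be fitted to the problem, or else the method stops short of a solution. Incremental projection methods for weakly sharp monotone variational inequalities were given sublinear rates in [7]. For general nonconvex semialgebraic functions, convergence of bounded subgradient sequences with steps of order $1/k$ is proved in [8], and sublinear rates in [9].

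This paper treats the question of [1] for general attractants. We assume that the Fejér operators contract the distance to the feasible set by a factor less than $q$. For tolerances with a small positive limit, the results are as follows.

- For bounded sharp attractants there is an explicit threshold for $q$, independent of the dimension, above which convergence is linear (Theorem 1). For projections it is exact, and the worst-case rate below it is an explicit power of the iteration number (Theorem 4). Thus linear convergence can fail.
- There is no threshold if the sharp attractant is *asymptotically potential* (Theorem 2). This covers monotone variational inequalities and, locally, sharp minima of nonconvex functions that need not be weakly convex.
- For piecewise affine problems that are bounded below, neither an attractant nor a good starting point is needed (Theorem 3).

The rates require no estimate of the distance to the solution. Section 4 shows that the contraction assumption cannot simply be omitted, even from the qualitative theorem of [1].

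The proof of Theorem 2 uses the quotient of the potential by the distance to the limit. This is a control function of the kind used by Kurdyka, Mostowski, and Parusiński [10] for the gradient conjecture.

## 1. BASIC CONCEPTS AND NOTATION

The space $E$ is finite-dimensional and Euclidean, with inner product $x\cdot y$ and closed unit ball $B$. The feasible set $V\subset E$ is nonempty, closed, and convex. We write $\rho(x)=\operatorname{dist}(x,V)$, and $N_V(x)$ is the outward normal cone. The projection onto a closed convex set $Z$ is $\Pi_Z$, and $\partial f$ is the Clarke subdifferential. The letter $C$ denotes constants that do not depend on the iteration number. Convergence $x^k\to\bar x$ is *linear* if $\|x^k-\bar x\|\le C\kappa^k$ for some $\kappa<1$.

Let $p$ be locally Lipschitz. A locally bounded mapping $H:E\to2^E$ with closed graph and nonempty convex values is a *conservative field* for $p$ [11] if, for every absolutely continuous curve $z$ and almost every $s$,

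$$(p\circ z)'(s)=h\cdot z'(s)\quad\text{for all }h\in H(z(s)).\tag{1}$$

"Definable" means definable in an o-minimal expansion of the real field. Semialgebraic functions are the basic example. We use definable choice, $C^1$ cell decomposition, and the monotonicity theorem, in which the number of pieces is uniformly bounded over a definable family [13]. If a locally Lipschitz $p$ is convex or definable, then $\partial p$ is conservative [12, Section 5].

## 2. PRELIMINARY RESULTS

### 2.1. Fejér Processes with Attractants

Fix $q\in(0,1)$ and a mapping $G:E\to2^E$. For positive steps with $q\lambda_k\le\lambda_{k+1}\le\lambda_k$, consider the process

$$y^k=x^k+\lambda_kg^k,\quad g^k\in G(x^k),\qquad x^{k+1}=F_k(y^k).\tag{2}$$

Put $d^k=(x^{k+1}-x^k)/\lambda_k$ and $n^k=g^k-d^k$. The following conditions are assumed in Sections 2 and 3.

**Condition A1.** Each $F_k$ is Fejér: $\|F_k(y)-v\|\le\|y-v\|$ for all $y\in E$, $v\in V$.

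**Condition A2.** There is $\alpha\in[0,q)$ such that $\rho(F_k(y^k))\le\alpha\rho(y^k)$ for all $k$.

**Condition A3.** The iterates lie in a set $U$ such that $\|g\|\le L_0$ for all $x\in U$, $g\in G(x)$.

For $F_k=\Pi_V$ we have $\alpha=0$. For a polyhedron, A2 also holds if $F_k$ consists of sufficiently many cycles of projections onto its half-spaces [14].

**Lemma 1.** *We have $\rho(x^k)\le C\lambda_k$ and*

$$\limsup_k\|d^k\|\le L:=L_0\frac{q+\alpha}{q-\alpha}.\tag{3}$$

*The vectors $n^k$ are bounded, and for all $v\in V$,*

$$n^k\cdot(v-y^k)\le0,\qquad n^k\cdot(v-x^k)\le C\lambda_k.\tag{4}$$

**Proof.** By A2, the numbers $a_k=\rho(x^k)/\lambda_k$ satisfy $a_{k+1}\le(\alpha/q)(a_k+L_0)$. Hence $\limsup a_k\le\alpha L_0/(q-\alpha)$. Condition A1 with $v=\Pi_Vx^k$ gives $\|d^k\|\le L_0+2a_k$, which proves (3). Expanding $\|y^k-\lambda_kn^k-v\|^2\le\|y^k-v\|^2$ gives the first inequality in (4), and the second follows. ∎

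We use a quantitative form of the attractant property of [1].

**Definition 1.** Let $Z\subset V$ be nonempty, closed, and convex. The mapping $G$ is a *sharp attractant* of $Z$ on $U$ with modulus $\mu>0$ if, for some $K$,

$$g\cdot(z-x)\ge\mu\operatorname{dist}(x,Z)-K\rho(x)\qquad(x\in U,\ g\in G(x),\ z\in Z).$$

Write $r_k=\operatorname{dist}(x^k,Z)$. For a sharp attractant, (4) implies

$$d^k\cdot(z-x^k)\ge\mu r_k-C\lambda_k\quad\text{for all }k\text{ and }z\in Z.\tag{5}$$

### 2.2. Asymptotically Potential Mappings

**Definition 2.** A mapping $G$ bounded near $\bar x$ is *asymptotically potential* at $\bar x$ if there is a positively homogeneous Lipschitz function $p$ with a conservative field $H$ such that $H(az)=H(z)$ for $a>0$ and

$$\tau_j\to+0,\quad z_j\to z\ne0,\quad G(\bar x+\tau_jz_j)\ni g_j\to g\quad\Longrightarrow\quad-g\in H(z).$$

Applying (1) along rays gives Euler's identity

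$$h\cdot z=p(z)\quad\text{for }h\in H(z).\tag{6}$$

Part (b) of the next lemma is classical for subdifferentials [15, Theorem 24.6]. Part (c) is an instance of Schechtman's results on limits of gradients in definable families [16]. Proofs are included for completeness.

**Lemma 2.** *The following mappings, and their finite linear combinations, are asymptotically potential at $\bar x$:*

*(a) single-valued mappings continuous at $\bar x$;*

*(b) monotone mappings with nonempty values that are bounded near $\bar x$;*

*(c) Clarke subdifferentials of definable locally Lipschitz functions.*

**Proof.** Property (1) is preserved by linear combinations, so Definition 2 is too. Let $\bar x=0$. In (a), take $p$ linear.

(b) Let $A$ be monotone, let $S$ be the compact set of all limits of vectors $a_j\in A(x_j)$ with $x_j\to0$, and let $p$ be its support function. Suppose that $a_j\in A(\tau_jz_j)$, $a_j\to a$, and $z_j\to z$. Monotonicity gives $(a_j-b)\cdot z_j\ge0$ for all $b\in S$. Thus $a\in S$ and $a\cdot z=p(z)$, so $a\in\partial p(z)$. Hence $-A$ satisfies Definition 2.

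(c) We may assume that $f$ is globally Lipschitz and $f(0)=0$. Put $f_\tau(z)=f(\tau z)/\tau$, so that $\partial f_\tau(z)=\partial f(\tau z)$. A bounded definable function of $\tau$ has a limit as $\tau\to+0$. Therefore both $f_\tau$ and the distance function to the graph of $\partial f_\tau$ converge pointwise. Being uniformly Lipschitz, they converge locally uniformly.

Let $p=\lim f_\tau$, and let the graph of $H_0$ be the zero set of the limiting distance function. Then $p$ is definable and positively homogeneous. The mapping $H_0$ is definable and bounded, has closed graph, satisfies $H_0(az)=H_0(z)$, and contains all the limits required by Definition 2 for $G=-\partial f$. It remains to prove (1) for $H_0$, since we can then take $H=\operatorname{co}H_0$.

First let $\gamma:[0,1]\to E$ be a definable $C^1$ curve, and let $h(s)\in H_0(\gamma(s))$ be continuous and definable. Choose points $(\gamma_\tau(s),h_\tau(s))$ of the graph of $\partial f_\tau$, definably in $(\tau,s)$, within a uniform distance $\delta_\tau\to0$ of $(\gamma(s),h(s))$. The segment $[0,1]$ splits into a number of intervals bounded independently of $\tau$, inside each of which $\gamma_\tau$ is $C^1$ and the coordinates of $\gamma_\tau-\gamma$ are monotone. Hence $\int\|\gamma_\tau'-\gamma'\|=O(\delta_\tau)$, and (1) for $f_\tau$ on these intervals gives

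$$\int_0^1h_\tau\cdot\gamma_\tau'\,ds=f_\tau(\gamma(1))-f_\tau(\gamma(0))+O(\delta_\tau).$$

In the limit,

$$\int_0^1h\cdot\gamma'\,ds=p(\gamma(1))-p(\gamma(0)).\tag{7}$$

Now let $z$ be absolutely continuous. We show, by induction on the dimension of a definable set $S$, that (1) holds for almost every $s$ with $z(s)\in S$. We may assume that $S$ is a $C^1$ cell on which $p$ is $C^1$. Let $S'\subset S$ consist of the points at which some element of $H_0$ differs, on the tangent space, from the differential of $p|_S$.

If $\dim S=0$, then $S'$ is empty. If $\dim S'=\dim S>0$, such elements can be chosen continuously and definably on a relatively open part of $S$. Along a suitable short arc there, $h\cdot\gamma'-(p\circ\gamma)'>0$, contrary to (7). So the induction hypothesis applies to $S'$. For almost every $s$ with $z(s)\in S\setminus S'$, the vector $z'(s)$ is tangent to $S$ and $(p\circ z)'(s)$ is the derivative of $p|_S$ along it. This gives (1). ∎

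Two classes of examples should be kept in mind.

*Variational inequalities.* Let $G=-A$, where $A$ is monotone and locally bounded with nonempty values. Suppose that $\bar x\in V$ and $\sup_{a\in A(\bar x)}a\cdot(v-\bar x)\ge\mu\|v-\bar x\|$ on $V$. By monotonicity $G$ is a sharp attractant of $\{\bar x\}$, and it is asymptotically potential.

*Nonconvex minimization.* Let $G=-\partial f$, where $f$ is definable and locally Lipschitz, or $f=f_1-f_2$ with finite convex $f_1,f_2$. In the second case $\partial f\subset\partial f_1-\partial f_2$. In both cases $G$ is asymptotically potential with $p=f'(\bar x;\cdot)$. By (6) and compactness,

$$g\cdot(\bar x-x)=f(x)-f(\bar x)+o(\|x-\bar x\|)\quad\text{uniformly in }g\in G(x).$$

Suppose that $\bar x\in V$ and $f(v)\ge f(\bar x)+\mu\|v-\bar x\|$ for $v\in V$ near $\bar x$. Then, for every modulus less than $\mu$, the mapping $G$ is a sharp attractant of $\{\bar x\}$ on some neighborhood of $\bar x$.

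### 2.3. Rescaled Trajectories

Let $t_k=\sum_{i<k}\lambda_i$. For $t_k\le t<t_{k+1}$, put $x(t)=x^k+(t-t_k)d^k$, $g(t)=g^k$, $n(t)=n^k$, and $\lambda(t)=\lambda_k$.

**Lemma 3.** *Suppose that $\lambda(s_j)/\tau_j\to0$ and that the curves $z_j(s)=(x(s_j+\tau_js)-c_j)/\tau_j$, where $c_j\in E$, converge to $z$ locally uniformly on $[0,T)$. Let $\varphi$ be Lipschitz. Suppose that, for almost every $s$, each limit point $g$ of $g(s_j+\tau_js)$ satisfies $g\cdot z'(s)=-\varphi'(s)$. Then $\varphi'=-\|z'\|^2$ almost everywhere.*

**Proof.** By Lemma 1, $n(t)\cdot(x(\tilde t)-x(t))\le C\lambda(s_j)$ for $t,\tilde t\ge s_j$. So each limit point $n$ of $n(s_j+\tau_js)$ satisfies $n\cdot(z(\tilde s)-z(s))\le0$ for all $\tilde s$. Hence $n\cdot z'(s)=0$ whenever $s>0$ and the derivative exists. It follows that $z_j'\cdot z'\to-\varphi'$ boundedly almost everywhere. On the other hand, $z_j'\to z'$ weakly in $L^2$ on compact intervals, so the weak limit of $z_j'\cdot z'$ is $\|z'\|^2$. ∎

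## 3. ADAPTIVE STEPSIZE CONTROL AND ITS RATE

Choose $\lambda_0>0$ and tolerances $\theta_m>0$ with $\theta_m\to\theta\ge0$. The iterations are divided into *phases* $I_m=\{k_m,\dots,k_{m+1}-1\}$, where $k_0=0$. In phase $m$ the step is $\lambda_0q^m$, and the last index of the phase is the first $k\ge k_m$ such that

$$0\in\operatorname{co}\{d^{k_m},\dots,d^k\}+\theta_mB.\tag{8}$$

This is the rule of [1, 2], indexed so that the step is reduced just after the test succeeds. In [1] the limit is $\theta=0$. We also allow $\theta>0$, which Section 4.2 shows to be necessary for a linear rate on general sharp attractants. In all the theorems below, the process still approaches exact solutions or stationary points.

Put $N_m=k_{m+1}-k_m$ and $R_m=r_{k_m}$.

**Lemma 4.** *Suppose that (5) holds.*

*(a) There is $\Lambda$ such that $r_k\ge\Lambda\lambda_k$ implies $r_{k+1}\le r_k-\mu\lambda_k/2$. Moreover, $r_i\le\max\{r_k,C\lambda_k\}$ for $i\ge k$.*

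*(b) All phases are finite, and for $k\in I_m$,*

$$k_{m+1}-k\le C\big[(1+r_k/\lambda_k)\theta_m^{-1}+\theta_m^{-2}\big].$$

*The term $\theta_m^{-2}$ can be omitted if $Z$ is a point.*

*(c) If $\theta>0$, then $\|x^i-x^k\|\le2r_k+C\lambda_k$ for $i\ge k$.*

**Proof.** By (5), for $z\in Z$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\mu\lambda_kr_k+C\lambda_k^2.\tag{9}$$

Taking $z=\Pi_Zx^k$ gives the first claim in (a). If $r_k<\Lambda\lambda_k$, then $r_{k+1}\le C\lambda_k$, so the second claim follows by induction.

Let $k$ and $k+N$ lie in $I_m$, with $N\ge1$. The mean of $d^k,\dots,d^{k+N-1}$ has norm greater than $\theta_m$. Summing (9) with $z=\Pi_Zx^k$ gives

$$N\lambda_k\theta_m<\|x^{k+N}-x^k\|\le2r_k+C\lambda_k\sqrt N.$$

If $Z$ is a point, the right-hand side can be replaced by $2r_k+C\lambda_k$, by (a). This proves (b).

If $\theta>0$, then (a), (b), and summation over the phases give $\sum_{i\ge k}\lambda_i^2\le C(r_k+\lambda_k)\lambda_k$. Now (9) yields $\|x^i-\Pi_Zx^k\|\le r_k+C\lambda_k$, which proves (c). ∎

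**Theorem 1.** *Let A1–A3 hold, let the steps be chosen by (8), and let $G$ be a sharp attractant of $Z$ on $U$ with modulus $\mu$, where $\theta<\mu<L$. Define*

$$q_*=\exp\{-2(\psi-\chi)\tan\psi\},\qquad\psi=\arcsin\frac\mu L,\quad\chi=\arcsin\frac\theta L.\tag{10}$$

*For every $\tilde q\in(q_*,1)$ with $\tilde q\ge q$, we have $r_k\le C\tilde q^{\,m}$ for $k\in I_m$. In particular:*

*(i) If $q>q_*$, then $r_k=O(\lambda_k)$ and $N_m=O(\theta_m^{-2})$, with $N_m=O(\theta_m^{-1})$ when $Z$ is a point. If also $\theta>0$, the phases have bounded length and $x^k$ converges linearly to a point of $Z$.*

*(ii) If $q<q_*$ and $\theta>0$, then $x^k\to\bar x\in Z$ and*

$$\|x^k-\bar x\|\le k^{-\gamma+o(1)},\qquad\gamma=\frac{\ln(1/q_*)}{\ln(q_*/q)}.\tag{11}$$

**Proof.** Choose $\theta<\theta'<\mu'<\mu''<\mu$ and $L'>L$ so that the value of (10) for $\mu',L',\theta'$ is at most $\tilde q$. Denote the corresponding angles by $\psi',\chi'$. We consider only phases so late that $\theta_m\le\theta'$ and $\|d^k\|\le L'$.

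Write $\Pi_Zx^k-x^k=r_ku_k$ with $\|u_k\|=1$. Call $k$ *far* if $r_k\ge\Lambda_1\lambda_k$. If $\Lambda_1$ is large, (5) and (9) show that every far $k$ satisfies

$$d^k\cdot u_k\ge\mu',\qquad r_k-r_{k+1}\ge\mu''\lambda_k,\qquad r_{k+1}>0.$$

Let $\omega_k$ be the angle between $u_k$ and $u_{k+1}$, and put $\ell_k=\ln(r_k/r_{k+1})$. Since $x\mapsto\Pi_Zx-x$ is nonexpansive,

$$(r_k-r_{k+1})^2+4r_kr_{k+1}\sin^2\frac{\omega_k}2\le(L'\lambda_k)^2\le\Big(\frac{L'}{\mu''}\Big)^2(r_k-r_{k+1})^2.$$

Therefore $\sin(\omega_k/2)\le\sqrt{(L'/\mu'')^2-1}\,\sinh(\ell_k/2)$. The square root is less than $\cot\psi'$, and $\ell_k=O(1/\Lambda_1)$. After increasing $\Lambda_1$, we obtain

$$\ell_k\ge\omega_k\tan\psi'\quad\text{for far }k.\tag{12}$$

Suppose that all indices in $I_m$ are far. We claim that

$$\sum_{k\in I_m}\omega_k\ge2(\psi'-\chi').\tag{13}$$

If not, join the consecutive $u_k$ by shortest arcs of the unit sphere, and let $e$ be the midpoint of the resulting curve. The angle $\beta_k$ between $e$ and $u_k$ is less than $\psi'-\chi'$. The component of $d^k$ along $u_k$ is at least $L'\sin\psi'$, and its orthogonal component has norm at most $L'\cos\psi'$. Hence

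$$e\cdot d^k\ge L'\sin(\psi'-\beta_k)>\theta'\quad\text{for all }k\in I_m.$$

This contradicts (8) and proves (13).

By (12) and (13), such a phase satisfies $R_{m+1}\le\tilde qR_m$. If some index of $I_m$ is not far, then $R_{m+1}\le Cq^m$ by Lemma 4(a). Thus $R_m\le C\tilde q^{\,m}$, and Lemma 4(a) extends this bound to the whole phase.

For (i), take $\tilde q=q$ and use Lemma 4(b), (c). In case (ii), the same lemma gives $\|x^k-\bar x\|\le C\tilde q^{\,m}$ and $k\le C(\tilde q/q)^m$ for $k\in I_m$. Eliminating $m$ and letting $\tilde q$ decrease to $q_*$ proves (11). ∎

This proof bounds the turning of a trajectory by a multiple of the logarithm of its contraction. For asymptotically potential mappings, the logarithm can be replaced in the limit by its square root. That is what removes the threshold.

**Lemma 5.** *Suppose that $x^k\to\bar x\in V$, that (5) holds with $Z=\{\bar x\}$ and $\mu>\theta$, and that $G$ is asymptotically potential at $\bar x$. Then $\|x^k-\bar x\|=O(\lambda_k)$.*

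**Proof.** Let $\bar x=0$ and take $p$ from Definition 2. Put $c=\max_{\|z\|=1}|p(z)|$, let $\bar L>0$ bound all $\|d^k\|$, and put $b=(\mu-\theta)/(2\bar L)$. Fix a positive integer $J$ with

$$Jb^2>\frac{4c}\mu\ln\frac1q.\tag{14}$$

We claim that $R_{m+J}\le q^JR_m$ whenever $\xi_m:=R_m/\lambda_{k_m}$ is sufficiently large. This suffices. Indeed, then $\xi_{m+J}\le\xi_m$ when $\xi_m$ is large, while always $\xi_{m+1}\le\max\{\xi_m,C\}/q$ by Lemma 4(a). So $\xi_m$ is bounded, and hence so is $r_k/\lambda_k$.

If the claim fails, there are $m_j\to\infty$ with $\xi_{m_j}\to\infty$ and $R_{m_j+J}>q^J\tau_j$, where $\tau_j=R_{m_j}\to0$. Consider the $J$ phases beginning with $I_{m_j}$. For large $j$, Lemma 4(a) shows that $r_k>q^J\tau_j$ throughout them, and therefore that $r_{k+1}\le r_k-\mu\lambda_k/2$. So they occupy a time interval $[s_j,s_j+\tau_jT_j]$ with $T_j\le2/\mu$.

Put $z_j(s)=x(s_j+\tau_js)/\tau_j$ on $[0,T_j]$, and keep $z_j$ constant afterwards. Along a subsequence, $T_j\to T$ and $z_j\to z$ uniformly. On $[0,T]$ we have $q^J\le\|z\|\le1$ and $\|z\|'\le-\mu/2$. Consequently,

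$$\int_0^T\frac{ds}{\|z\|}\le\frac{2J}\mu\ln\frac1q.\tag{15}$$

Each of these phases $I_m$ contains an index $k$ with $\|u_k-u_{k_m}\|\ge b$, where $u_k=-x^k/r_k$. Otherwise (5) would give $d^k\cdot u_{k_m}\ge\mu-\bar Lb-o(1)>\theta_m$ throughout the phase, contrary to (8). Pass to a subsequence along which the corresponding rescaled times converge. We find that the curve $e=z/\|z\|$ has length at least $Jb$.

By Definition 2 and (1), Lemma 3 applies with $\varphi=p\circ z$. Thus $(p\circ z)'=-\|z'\|^2$.

Next, let $W$ be the closed cone generated by $V$. Lemma 1 gives $z(s)\in W$. For $v\in V$ and $a>0$, the point $a\tau_jv$ lies in $V$ for large $j$. So by (4), every limit point $n$ of $n(s_j+\tau_js)$ satisfies $n\cdot(w-z(s))\le0$ for all $w\in W$. Taking $w=0$ and $w=2z(s)$ gives $n\cdot z(s)=0$. Together with (6), this shows that $z_j'\cdot z\to-p(z)$ almost everywhere on $[0,T]$. By weak convergence, $z'\cdot z=-p(z)$.

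Put $h=p(z)/\|z\|$. We have proved that $\|z\|'=-h$, so

$$h'=\frac{h^2-\|z'\|^2}{\|z\|}=-\|z\|\,\|e'\|^2.$$

Since $|h|\le c$, the Cauchy–Schwarz inequality and (15) give

$$(Jb)^2\le\int_0^T\|z\|\,\|e'\|^2ds\int_0^T\frac{ds}{\|z\|}\le\frac{4cJ}\mu\ln\frac1q.$$

This contradicts (14). ∎

**Theorem 2.** *Let A1–A3 hold and let the steps be chosen by (8). Let $G$ be a sharp attractant of $Z$ on $U$ with modulus $\mu$ that is asymptotically potential at every point of $Z$. Suppose that either $0<\theta<\mu/2$, or $Z$ is a point and $0\le\theta<\mu$. Then the conclusions of Theorem 1(i) hold for every $q\in(\alpha,1)$. In particular, convergence is linear when $\theta>0$.*

**Proof.** Enlarging $L_0$ if necessary, we obtain $r_k\to0$ from Theorem 1. If $Z$ is a point, Lemma 5 applies directly. Otherwise Lemma 4(c) shows that $x^k\to\bar x\in Z$ and $\|x^k-\bar x\|\le2r_k+C\lambda_k$. Then (5) holds for $\{\bar x\}$ with modulus $\mu/2$, and Lemma 5 applies again. The bounds on $N_m$ follow from Lemma 4(b). ∎

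For a single solution, the choice $\theta_m=1/\ln(m+2)$ needs no knowledge of $\mu$ and gives $\|x^k-\bar x\|=O(e^{-ck/\ln k})$ for some $c>0$.

If $x^0\in V$, the constants in Lemmas 1 and 4(a) do not depend on $x^0$ or $\lambda_0$. By induction, the iterates then remain in a prescribed neighborhood $U$ of a single solution $\bar x$ when $\|x^0-\bar x\|$ and $\lambda_0$ are small. So Theorem 2 applies locally to the nonconvex sharp minima of Section 2.2.

The last result of this section is global. Let $E$ be the union of finitely many polyhedra $Q_i$ with nonempty interiors, and let $f(x)=a_i\cdot x+c_i$ on $Q_i$. Then $\partial f(x)=\operatorname{co}\{a_i:x\in Q_i\}$. Let $V$ be given by finitely many inequalities $b_l\cdot x\le e_l$ with $\|b_l\|=1$. There are only finitely many sets

$$\operatorname{co}\{a_i:i\in I\}+\operatorname{cone}\{b_l:l\in I'\},\qquad I\ne\emptyset,\tag{16}$$

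and they are closed. Choose $\mu_0>0$ so that each of them either contains zero or is at distance at least $\mu_0$ from it.

**Theorem 3.** *Let $f$ and $V$ be as above, with $f$ bounded below on $V$, and let $G=-\partial f$. Let A1 and A2 hold, and let the steps be chosen by (8) with $0<\theta<\mu_0/4$. Then, for all $x^0$, $\lambda_0>0$, and $q\in(\alpha,1)$, the phases have bounded length and $x^k$ converges linearly to a point $\bar x\in V$ with $0\in\partial f(\bar x)+N_V(\bar x)$.*

*If $V=E$ and each $-g^k$ is one of the vectors $a_i$, the same holds for every sequence $\theta_m\to+0$.*

**Proof.** Condition A3 holds with $U=E$. Put $\vartheta=\inf\theta_m>0$. A *block* of length $N$ consists of indices $k,\dots,k+N-1$ of one phase, none of which is its last index. Its mean direction $v=(x^{k+N}-x^k)/(N\lambda_k)$ satisfies $\|v\|>\vartheta$.

*Step 1.* There is $N$ such that every block of length $N$ satisfies

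$$f(x^k)-f(x^{k+N})\ge\tfrac12N\lambda_k\|v\|^2=\tfrac12\|v\|\,\|x^{k+N}-x^k\|.\tag{17}$$

Otherwise, for each $j$, take a block of length $j$ that violates (17), occupying the time interval $[s_j,s_j+\tau_j]$. On $[0,1]$ put

$$z_j(s)=\frac{x(s_j+\tau_js)-x(s_j)}{\tau_j},\qquad\varphi_j(s)=\frac{f(x(s_j+\tau_js))-f(x(s_j))}{\tau_j}.$$

Let $w_{ij}(s)$ be the value of $(a_i\cdot x+c_i-f(x))/\tau_j$ at $x(s_j+\tau_js)$. Thus $w_{ij}=w_{ij}(0)+a_i\cdot z_j-\varphi_j$. Along a subsequence, $z_j\to z$ and $\varphi_j\to\varphi$ uniformly, and each $w_{ij}$ tends uniformly either to $\pm\infty$ or to a Lipschitz function $w_i$.

If the iterate current at time $s_j+\tau_js$ lies in $Q_i$ for infinitely many $j$, then $w_i(s)=0$. At almost every zero of $w_i$ we have $w_i'=0$, that is, $a_i\cdot z'=\varphi'$. So Lemma 3 applies and gives

$$\varphi(1)=-\int_0^1\|z'\|^2ds\le-\|z(1)\|^2.$$

But the choice of the blocks gives $\varphi(1)\ge-\|z(1)\|^2/2$ and $\|z(1)\|\ge\vartheta$, a contradiction. From now on, all blocks have this length $N$.

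*Step 2.* By Lemma 1, $f(x^k)$ is bounded below, so (17) shows that all phases are finite. Starting from any index, cut the rest of its phase, and each later phase, into blocks and a remainder of at most $N$ steps. On a remainder in phase $m$, both $x$ and $f$ change by $O(q^m)$. On a block, the displacement is at most $2/\vartheta$ times the decrease of $f$. The displacements are therefore summable. The diameters of the pieces tend to zero, so $x^k\to\bar x\in V$.

*Step 3.* By (4) and linear programming duality, $n^k=\sum_l\beta_lb_l$ with $\beta_l\ge0$ and $\sum_l\beta_l\sigma_l\le0$, where $\sigma_l=e_l-b_l\cdot y^k$. Taking a basic dual solution ensures that $\sum_l\beta_l\le C$. Since $\sigma_l\ge-\rho(y^k)\ge-C\lambda_k$, we get $\sum_l\beta_l|\sigma_l|\le C\lambda_k$. Hence, for a sufficiently large constant $K_1$,

$$-d^k\in\operatorname{co}\{a_i:x^k\in Q_i\}+\operatorname{cone}\{b_l:|\sigma_l|\le K_1\lambda_k\}+\tfrac12\mu_0B.\tag{18}$$

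For large $k$, only pieces containing $\bar x$ and constraints active at $\bar x$ occur in (18). The test (8) then gives

$$\operatorname{dist}(0,\partial f(\bar x)+N_V(\bar x))\le\theta+\mu_0/2<\mu_0.$$

By the choice of $\mu_0$, the point $\bar x$ is stationary.

*Step 4.* Consider a late block starting at $k$. Let $S$ be the set (16) formed from all the vectors that occur in (18) during this block. These vectors satisfy

$$a_i\cdot(x^k-\bar x)=f(x^k)-f(\bar x)+O(\lambda_k),\qquad b_l\cdot(x^k-\bar x)=O(\lambda_k).$$

If $0\notin S$, then $\|v\|\ge\mu_0/2$. By (17), the displacement is then at most $4/\mu_0$ times the decrease of $f$.

If $0\in S$, take a representation of zero, fixed in advance for each such set (16), and multiply it by $x^k-\bar x$. This gives $|f(x^k)-f(\bar x)|\le C\lambda_k$. Within a phase, $f$ decreases from block to block, by $O(\lambda_k)$ each time. So the blocks with $0\in S$ in one phase have total decrease $O(\lambda_k)$, and hence total displacement $O(\lambda_k)$.

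Summing over all blocks and remainders that follow a large index $k$, we obtain

$$\|x^k-\bar x\|\le\frac4{\mu_0}\big(f(x^k)-f(\bar x)\big)+C\lambda_k.$$

For large $k$ we also have $g^k\cdot(\bar x-x^k)=f(x^k)-f(\bar x)$. With (4), this proves (5) for $Z=\{\bar x\}$ and $\mu=\mu_0/4$. The finitely many early indices are absorbed in $C$. Since $f$ is semialgebraic, Lemmas 2 and 5 give $\|x^k-\bar x\|=O(\lambda_k)$. By Lemma 4(b) the phases have bounded length, so convergence is linear.

Finally, let $V=E$, so that $F_k$ is the identity, and let each $-g^k$ be one of the $a_i$. The distance from zero to the hull in (8) is then either zero or at least $\mu_0$. Replacing $\theta_m$ by $\max\{\theta_m,\mu_0/8\}$ does not change the process, which proves the last assertion. ∎

## 4. EXAMPLES

In Sections 4.1 and 4.2 we take $V=E=\mathbb R^2$, so that $F_k$ is the identity and $L=L_0$. We use the upper semicontinuous sharp attractant of $\{0\}$ given by

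$$G(x)=\{g:\ \|g\|\le L,\ -g\cdot x\ge\mu\|x\|\}.\tag{19}$$

### 4.1. Exactness of the Threshold

**Theorem 4.** *Let $\sup_m\theta_m<\mu<L$ and $q<q_*$. For the attractant (19), there are a starting point and a choice of $g^k\in G(x^k)$ for which rule (8) gives $\|x^k\|=k^{-\gamma+o(1)}$, with $\gamma$ as in (11).*

**Proof.** Let $g_\pm^k\in G(x^k)$ be obtained by rotating $Lu_k$, where $u_k=-x^k/r_k$, through the angle $\pm(\pi/2-\psi)$. Suppose that $\varepsilon=\lambda_k/r_k$ is small. Either choice gives $\ln(r_k/r_{k+1})=\mu\varepsilon+O(\varepsilon^2)$. The choice $g^k_+$ turns $u_k$ clockwise through the angle $L\varepsilon\cos\psi+O(\varepsilon^2)$.

Put $\chi_m=\arcsin(\theta_m/L)$. In phase $m$, use $g_+^k$ as long as the angle $\Omega$ through which $u_k$ has turned since $k_m$ is less than $2(\psi-\chi_m)$. Then use $g_-^k$ once.

Before this last step, the directions lie on an arc of the circle of radius $L$ with angle less than $\pi-2\chi_m$, so (8) fails. With the last step, the angle of the arc becomes $\pi-2\psi+\Omega\ge\pi-2\chi_m$. If this angle is at most $\pi$, the mean of the first and last directions has norm at most $\theta_m$. If it exceeds $\pi$, all gaps between neighboring directions on the circle are less than $\pi$, so their hull contains zero. In both cases the phase ends at this step.

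Thus, while $\varepsilon_m=\lambda_{k_m}/R_m$ is small,

$$\ln\frac{R_m}{R_{m+1}}=2(\psi-\chi_m)\tan\psi+O(\varepsilon_m),\qquad N_m\asymp\frac1{\varepsilon_m}.$$

Since $\chi_m\to\chi$ and $q<q_*$, a sufficiently small $\varepsilon_0$ keeps all $\varepsilon_m$ small and makes them tend to zero. Hence $R_m=q_*^{m+o(m)}$ and $k_m=(q_*/q)^{m+o(m)}$. As $r_k$ is decreasing, the assertion follows. ∎

### 4.2. Vanishing Tolerances

Take $L=2$ and $\mu=1/3$ in (19). Let $q$ be arbitrary, and let $\theta_m\le1/16$.

Suppose that phase $m$, with step $\lambda$, starts at $(\pm\lambda/2,0)$. Make $N=\lfloor1/(8\theta_m)\rfloor\ge2$ steps with $g=(-\operatorname{sign}x_1,\,2\theta_m)$. Then make one step with

$$g=\Big(-\frac{1+q}2\operatorname{sign}x_1,\ -2N\theta_m\Big).$$

These vectors belong to $G(x)$, because $|x_1|=\lambda/2$ and $0\le x_2\le\lambda/4$. The test fails during the first $N$ steps, and after the last step the hull contains zero. The next phase starts at $(\pm q\lambda/2,0)$, so the construction repeats.

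We obtain $N_m\ge1/(8\theta_m)$ and $\|x^k\|\ge\lambda_k/2$. Thus the bound $N_m=O(\theta_m^{-1})$ in Theorem 1 has the right order. If $\theta_m\to0$, no value of $q$ gives linear convergence for all sharp attractants.

### 4.3. The Contraction Condition

Let $V=[-1,1]\times\{0\}$, and let $G\equiv(-1,0)$. This is a sharp attractant of the only stationary point $(-1,0)$. Denote the projection onto $[-1,1]$ by $P$, and define

$$F(s,\eta)=\Big(P\big(Ps+\tfrac18\eta\min\{|\eta|,1\}\big),\ -\tfrac12\eta\Big).$$

For $v=(v_1,0)\in V$,

$$\|F(s,\eta)-v\|^2\le(Ps-v_1)^2+\big(\tfrac12+\tfrac1{64}+\tfrac14\big)\eta^2.$$

So $F$ is a Lipschitz Fejér operator that is locally strong in the sense of [1]. It contracts $\rho$ with $\alpha=1/2$.

Take $x^0=(0,1)$, $\lambda_0=1/192$, $q=1/64$, and arbitrary tolerances. The second coordinate of $x^k$ is $\eta_k=(-1/2)^k$. While $P$ is inactive, three steps with the same multiplier $\lambda$ satisfy

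$$\frac{d^k+2d^{k+1}}3=\Big(-1+\frac{\eta_k|\eta_k|}{48\lambda},\,0\Big),\qquad\frac{d^{k+1}+2d^{k+2}}3=\Big(-1-\frac{\eta_k|\eta_k|}{192\lambda},\,0\Big).$$

If $\eta_k^2\ge192\lambda$, zero lies between these vectors. By induction, every phase has at most three steps, since $k_m\le3m$ implies $\eta_{k_m}^2\ge64^{-m}=192\lambda_{k_m}$. The first coordinate moves in total by at most $1/63+1/6$, so $P$ remains inactive.

The process therefore converges to a nonstationary point. Hence the inequality $\alpha<q$ cannot be dropped from A2, and Theorem 4 of [1], with the rule indexed as in (8), also needs an additional hypothesis.

## CONCLUSIONS

Under A1–A3 and with a small positive limiting tolerance, the linear convergence observed in [1] holds for all sharp attractants when $q>q_*$. For projections it can fail for every $q<q_*$. It holds for every $q>\alpha$ when the sharp attractant is asymptotically potential, and also for piecewise affine problems that are bounded below, whether convex or not.

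Two questions remain open here. At $q=q_*$ and $\theta>0$, the proof of Theorem 1 gives convergence faster than every power of $k$, but we have not decided whether it is linear. Also, exactness of the threshold is proved only for $\alpha=0$.

## REFERENCES

1. E. A. Nurminski, "Fejer Algorithms with an Adaptive Step," Comput. Math. Math. Phys. **51**, 741–750 (2011).
2. E. A. Nurminski, "Envelope Stepsize Control for Iterative Algorithms Based on Fejer Processes with Attractants," Optim. Methods Softw. **25**, 97–108 (2010).
3. E. A. Nurminskii, "The Use of Additional Diminishing Disturbances in Fejer Models of Iterative Algorithms," Comput. Math. Math. Phys. **48**, 2154–2161 (2008).
4. J.-L. Goffin, "On Convergence Rates of Subgradient Optimization Methods," Math. Program. **13**, 329–347 (1977).
5. D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette, "Subgradient Methods for Sharp Weakly Convex Functions," J. Optim. Theory Appl. **179**, 962–982 (2018).
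6. J. Kim, "Revisiting the Geometrically Decaying Step Size: Linear Convergence for Smooth or Non-Smooth Functions," arXiv:2508.13569 (2025).
7. A. Iusem, A. Jofré, and P. Thompson, "Incremental Constraint Projection Methods for Monotone Stochastic Variational Inequalities," arXiv:1703.00272 (2017).
8. L. Lai and M. Song, "On the Diameter of Subgradient Sequences in O-minimal Structures," arXiv:2511.06868 (2025).
9. E. Chzhen and S. Schechtman, "On Convergence Rates of Subgradient Descent on Semialgebraic Functions," arXiv:2604.17060 (2026).
10. K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the Gradient Conjecture of R. Thom," Ann. Math. **152**, 763–792 (2000).
11. J. Bolte and E. Pauwels, "Conservative Set Valued Fields, Automatic Differentiation, Stochastic Gradient Methods and Deep Learning," Math. Program. **188**, 19–51 (2021).
12. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic Subgradient Method Converges on Tame Functions," Found. Comput. Math. **20**, 119–154 (2020).
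13. L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge Univ. Press, Cambridge, 1998).
14. H. H. Bauschke and J. M. Borwein, "On Projection Algorithms for Solving Convex Feasibility Problems," SIAM Rev. **38**, 367–426 (1996).
15. R. T. Rockafellar, *Convex Analysis* (Princeton Univ. Press, Princeton, 1970).
16. S. Schechtman, "The Gradient's Limit of a Definable Family of Functions Admits a Variational Stratification," arXiv:2402.08272 (2024).
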